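\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\MaxSE}{MaxSE}
\DeclareMathOperator{\MeanSE}{MeanSE}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Worst-Case Bounds for Binning Monotone Factorizations in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Henzinger, Kalinin and Upadhyay \cite{HKU} bin the group algebra factorization for private counting with $\tilde O(\sqrt n)$ bins per row, using that its rows are piecewise monotone. We determine how far this property can take binning. Consider any factorization whose left factor has $n$ rows, at most $n^2$ columns and a bounded number of monotone segments per row. For fixed $\zeta$, it can be replaced by one with $O((n/\log n)^{1/3})$ bins per row at the price of a factor $1+\zeta$ in the error. In the worst case this is optimal, not only for binning but for all linear circuits that sample the noise. The exponent $1/3$ is already forced by a small perturbation of the group algebra factorization. For prefix sums whose monotone weights may change at every step, we show that error $O(\log n)$ takes $\Theta(\sqrt n/\log^2 n)$ bins in the worst case. The hard workloads are random and are not Toeplitz.
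\end{abstract}

\maketitle

\section{Introduction}

Many statistics about individuals are refreshed whenever a new record arrives. Differential privacy under continual observation \cite{DNPR,CSS} asks that the whole sequence of releases reveal little about any one record. A basic task in this model is to release \textbf{weighted prefix sums}, that is, the entries of $Ax$ for a public lower triangular workload $A$ and a private stream $x\in\R^n$. Counting is the case $A=M$, where $M_{i,j}=1$ for $j\le i$ and $M_{i,j}=0$ otherwise.

The \textbf{matrix mechanism} \cite{LMHMR} applies to any workload with $n$ rows. It chooses a factorization $A=LR$ and releases $Ax+Lz$, where $z$ has independent Gaussian entries scaled to the largest column norm $\|R\|_{1\to2}$. Up to a factor that depends only on the privacy parameters, its error is
\begin{equation}
\MaxSE(L,R)=\|L\|_{2\to\infty}\|R\|_{1\to2}\qquad\text{or}\qquad \MeanSE(L,R)=\frac{1}{\sqrt n}\|L\|_F\|R\|_{1\to2},
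\end{equation}
where $\|L\|_{2\to\infty}$ is the largest row norm. Always $\MeanSE\le\MaxSE$. For counting, the \textbf{group algebra factorization} $M=L_\star R_\star$ of Henzinger and Upadhyay \cite{HU} has both errors equal to
\begin{equation}\label{eq:Lambda}
\Lambda_n=\frac12+\frac1{2n}\sum_{l=1}^n\frac{1}{\sin\big(\pi(2l-1)/(2n)\big)}\le1+\frac{\log n}{\pi}.
\end{equation}
This is within an additive constant of the optimum, which is now known up to $o(1)$ \cite{HKUU}.

Since $L$ is usually dense, sampling $Lz$ can be expensive. Andersson and Pagh \cite{AP} proposed \textbf{binning}, which makes each row constant on a few segments, so that an entry of $Lz$ is a short combination of partial sums of $z$. They keep the error of the square root factorization within a factor $1+\zeta$ with $O_\zeta(\sqrt n\log n)$ bins, using a monotone ratio condition that ties different rows together. Henzinger, Kalinin and Upadhyay \cite{HKU} drop this condition and let each row have its own partition. They obtain $O_\zeta(\sqrt n\log^{3/2}n)$ bins for $L_\star$ and ask about other workloads.

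Their count of bins uses little about $L_\star$. It needs that each row has bounded entries and splits into a few monotone segments, that the squared row norms are $O(\log n)$, and that the two square blocks have bounded inverses. The same bound therefore holds for every factorization with these properties. We ask what the best bound is at this level of generality.

\subsection{Contribution}

Call a matrix \emph{$p$-monotone} if each row splits into at most $p$ monotone segments; $L_\star$ is $3$-monotone. Our lower bounds apply to the \textbf{cost} of a left factor $\hat L$, which is the number of gates per output in the smallest linear circuit that samples its noise (Definition~\ref{def:cost}). A matrix with $k$ bins per row has cost at most $2k$. So does a matrix with streaming space complexity $k$ in the sense of \cite{AP}. A lower bound on cost is thus also a lower bound on bins and on space.

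\begin{restatable}[Main Theorem]{theorem}{maintheorem}\label{thm:main}
Fix $p\ge1$, $0<\zeta\le1$ and $\lambda\ge1$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] For every $p$-monotone $L\in\R^{n\times m}$ with $m\le n^2$ and every $R$, there is a factorization $\hat L\hat R=LR$ in which $\hat L$ has $O_p\big((n/(\zeta^2\log n))^{1/3}\big)$ bins per row and
\[
\MeanSE(\hat L,\hat R)\le(1+\zeta)\MeanSE(L,R),\qquad \MaxSE(\hat L,\hat R)\le(1+\zeta)\MaxSE(L,R).
\]
\item[(b)] There are $L\in[0,1]^{n\times m}$, with $m\le n$ and nonincreasing rows, and $R$ such that every factorization $\hat L\hat R=LR$ with $\MeanSE(\hat L,\hat R)\le\lambda\MaxSE(L,R)$ satisfies
\[
\cost(\hat L)=\Omega\big((n/(\lambda^2\log n))^{1/3}\big).
\]
\end{enumerate}
\end{restatable}

Part (a) lowers the exponent from $1/2$ to $1/3$, in particular for $L_\star$, and assumes nothing about norms or inverses. The matrix $\hat L$ has more columns than $L$ and is not circulant. It therefore improves the number of bins and the time per row in \cite{HKU}, but not the memory needed to store $\hat L$. Part (b) shows that the dependence on $n$ is optimal, even if any constant factor may be lost in the error and the inner dimension is unrestricted.

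The obstruction is present \textbf{next to the group algebra factorization} itself. The following example has all the properties of $L_\star$ listed above.

\begin{theorem}\label{thm:near}
Fix $\lambda\ge1$. For sufficiently large $n$ there is a lower triangular $W$ with $\|W-I\|_2=o(1)$ such that $L=WL_\star$ and $A=WM=LR_\star$ have the following properties.
\begin{enumerate}
\item[(a)] The entries of $A-M$ are $O(\lambda\log n/\sqrt n)$, and those of $L-L_\star$ are $o(1/\sqrt n)$.
\item[(b)] Each row of $L$ increases and decreases at exactly the same positions as the corresponding row of $L_\star$. The singular values of the two square blocks change by factors $1+o(1)$, and $\MaxSE(L,R_\star)=\Lambda_n+o(1)$.
\item[(c)] Every factorization $A=\hat L\hat R$ with $\MeanSE(\hat L,\hat R)\le\lambda\log n$ satisfies
\[
\cost(\hat L)=\Omega\big(\lambda^{-2/3}n^{1/3}/\log^{5/3}n\big).
\]
\end{enumerate}
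\end{theorem}

We also consider monotonicity of the workload instead of the factor. A lower triangular $A$ is a \textbf{time-varying decay} if $0\le A_{i,1}\le\dots\le A_{i,i}=1$ for all $i$. Each query may then discount the past in its own way. More generally, for $A\in\R^{n\times n}$ let
\[
\var(A)=\max_i\sum_{j=1}^n|A_{i,j}-A_{i,j+1}|,\qquad\text{where }A_{i,n+1}=0.
\]
This is the largest $\ell_1$ norm of a row of $AM^{-1}$, and it is at most $2$ for a time-varying decay. The dense factorization $A=(AM^{-1}L_\star)R_\star$ has error at most $\var(A)\Lambda_n$. For matching this guarantee, the exponent $1/2$ is the right one.

\begin{theorem}\label{thm:workload}
Fix $0<\zeta\le1$ and $\lambda\ge1$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] Every $A\in\R^{n\times n}$ has a factorization with $\MaxSE(\hat L,\hat R)\le(1+\zeta)\var(A)\Lambda_n$ in which $\hat L$ has $O\big(\sqrt n/(\zeta\log^2n)\big)$ bins per row.
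\item[(b)] There is a time-varying decay for which every factorization with $\MeanSE(\hat L,\hat R)\le\lambda\log n$ satisfies $\cost(\hat L)=\Omega\big(\sqrt n/(\lambda\log^2n)\big)$.
\end{enumerate}
\end{theorem}

The exponent $1/3$ has a short explanation. A monotone unit vector has room for $K$ independent oscillations of norm about $K^{-3/2}$ each. Across $n$ rows, each oscillation produces a workload column of norm about $\sqrt nK^{-3/2}$. Independent noise can mask such a column when $K\gg n^{1/3}$. When $K\ll n^{1/3}$, the covariance of the noise has to be adapted to all $K$ columns, and small circuits produce too few covariances for that. For a monotone workload the oscillations have size $1/K$, which gives the exponent $1/2$.

\begin{remark}[Difference from Related Works]
The closest results are the upper bounds of \cite{AP,HKU}. Our lower bounds are worst-case statements and do not apply to $M$ itself. For $M$, the binary tree mechanism \cite{DNPR,CSS} has error $O(\log n)$ with $O(\log n)$ bins, and Dvijotham et al.\ \cite{DMPST} reach nearly optimal error in $O(\log^2n)$ space by rational approximation. Theorem~\ref{thm:near} shows that such bounds do not survive an entrywise change of $\tilde O(n^{-1/2})$ in the workload. The space lower bound noted in \cite{HU} comes from computing the weighted sums exactly, whereas we charge only for the noise.

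Our proofs adapt several known tools. The adaptive partitions and the counting of their quantized coefficients follow Birman and Solomjak \cite{BS} and Cohen et al.\ \cite{CDDD}. Controlling a spectral norm by unbiased rounding is the approach of Achlioptas and McSherry \cite{AM}, and saving a logarithm by table lookup goes back to Lupanov \cite{Lupanov}. Xiao et al.\ \cite{XWG} used the Haar basis for private range queries. Counting real matrices by sign patterns follows Alon, Frankl and R\"odl \cite{AFR}.
\end{remark}

\section{Preliminaries}

Logarithms are natural, $X_i$ is the $i$-th row of $X$, and $\|X\|_2$ is its spectral norm. The parameters $p,\zeta,\lambda$ are fixed as $n\to\infty$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript says otherwise, while $\tilde O$ hides powers of $\log n$ and the dependence on the fixed parameters.

\begin{definition}[Binned Matrix \cite{HKU}]
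A matrix has $k$ bins per row if each row can be cut into at most $k$ segments on which it is constant. The cuts may differ from row to row.
\end{definition}

A row with $k$ nonzero entries has at most $2k+1$ bins.

\begin{definition}[Cost]\label{def:cost}
A linear circuit on inputs $z_1,z_2,\dots$ is a sequence of gates. Each gate computes $au+bv$, where $a,b$ are arbitrary real constants and $u,v$ are inputs or earlier gates. A list of $n$ gates is the output $Fz$. For a matrix $\hat L$ with $n$ rows, $\cost(\hat L)=s/n$, where $s$ is the least number of gates in a circuit with $FF^T=\hat L\hat L^T$.
\end{definition}

We use the following description of $L_\star\in\R^{n\times2n}$ \cite[Lemmas 2, 3 and 7]{HKU}. With $f_j=4^{-j}\binom{2j}{j}$,
\begin{equation}\label{eq:g}
(L_\star)_{i,j}=\frac1{2\sqrt n}+g_{i-j},\qquad g_j=\frac1{\sqrt2}\sum_{l\ge0}(-1)^lf_{j+nl}\quad(0\le j<n),\qquad g_{j+n}=-g_j\quad(j\in\Z).
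\end{equation}
The sequence $g_0,\dots,g_{n-1}$ is decreasing, so $L_\star$ is $3$-monotone. All rows of $L_\star$ and all columns of $R_\star$ have squared norm $\Lambda_n$. By \eqref{eq:Lambda} and $\sin x\le x$, we have $\Lambda_n=\Theta(\log n)$.

We also need two standard results.

\begin{fact}[Matrix Chernoff {\cite[Theorem 5.1.1]{Tropp}}]\label{fact:chernoff}
If $Y_1,\dots,Y_n$ are independent positive semidefinite $m\times m$ matrices with $\|Y_i\|_2\le b$, then $\E\|\sum_iY_i\|_2\le1.72\,\|\sum_i\E Y_i\|_2+b\log m$.
\end{fact}

\begin{fact}[Warren \cite{Warren}, in the form given in \cite{GJ}]\label{fact:warren}
Any $Q\ge v$ real polynomials of degree at most $d$ in $v$ variables take at most $(8edQ/v)^v$ sign patterns in $\{-,0,+\}^Q$.
\end{fact}

\section{Results}

\subsection{Sparsification via Rounding}

In this subsection we prove Theorem~\ref{thm:main}(a). Here and below, the lemmas are proved in the Appendix.

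Let $m=2^J$ with $J\ge1$. For $x\in\R^m$ and an interval $I\subseteq[m]$, let $V(x,I)=\sum_{j,j+1\in I}|x_j-x_{j+1}|$. For a dyadic interval $I$ with $|I|\ge2$, the Haar vector $h_I$ equals $|I|^{-1/2}$ on the left half of $I$, equals $-|I|^{-1/2}$ on the right half, and vanishes elsewhere. These vectors are orthonormal. Comparing the averages of $x$ on the two halves gives
\begin{equation}\label{eq:haar}
|\langle x,h_I\rangle|\le\tfrac12\sqrt{|I|}\,V(x,I).
\end{equation}
Given $\tau>0$, call a dyadic interval \emph{rough} for $x$ if $\sqrt{|I|}\,V(x,I)>\tau$. The parent of a rough interval is rough, and singletons are never rough. Hence the maximal dyadic intervals that are not rough partition $[m]$. We call them the \emph{$\tau$-cells} of $x$. Their number is one more than the number of rough intervals.

We will use twice that, for $a,b>0$,
\begin{equation}\label{eq:sum}
\sum_{\ell=1,2,4,\dots}\min\{a/\ell,\ b\sqrt\ell\}\le6\,a^{1/3}b^{2/3}.
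\end{equation}
This follows by summing a geometric series on each side of $\ell=(a/b)^{2/3}$.

\begin{lemma}[Number of cells]\label{lem:cells}
Every $x\in\R^m$ has at most $1+6\big(\sqrt m\,V(x,[m])/\tau\big)^{2/3}$ $\tau$-cells. A unit vector with at most $p$ monotone segments has $O_p\big((J/\tau)^{2/3}+J^2\big)$ $\tau$-cells.
\end{lemma}

Averaging over cells leaves a residual that may point in the same direction in every row. We therefore round the residual at random to a finer precision $\sigma$, and represent the result by at most three dictionary vectors per cell.

\begin{lemma}[Decomposition]\label{lem:decomp}
There is an absolute constant $C_1>0$ with the following property. Let $\sigma>0$, let $t\ge1$ be a power of two, and put $\tau=\sigma t^{3/2}$. Suppose that every row of $X\in\R^{n\times m}$ has at most $k$ $\tau$-cells, and let $\bar X$ be obtained by averaging each row over its cells. Then there are a matrix $\Phi$ and random matrices $S,P$ with
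\[
X=\bar X+S\Phi+P
\]
such that:
\begin{enumerate}
\item[(i)] $\|\Phi\|_2^2\le18Je^{C_1t}\tau^2$;
\item[(ii)] every $S_i$ has at most $3k$ nonzero entries, and $\|S_i\|_2^2\le5k$;
\item[(iii)] the rows of $P$ are independent, $\|P_i\|_\infty\le7\tau$, and $\|P_i\|_2^2\le49k\tau^2$;
\item[(iv)] $\E\langle P_i,y\rangle^2\le\sum_I\min\{2\sigma^2,\ \sigma|\langle X_i,h_I\rangle|\}\,\langle y,h_I\rangle^2$ for all $y\in\R^m$.
\end{enumerate}
\end{lemma}

In both applications we take
\begin{equation}\label{eq:t}
t=\text{the largest power of two with }e^{C_1t}\le n^{1/100},\qquad\text{so that }t=\Theta(\log n).
\end{equation}
This choice makes the hidden constants large. Taking $t=1$ avoids the lookup table and costs a factor $O(\log n)$ in the number of bins.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We construct a binned $\hat L$ and a matrix $G$ such that
\begin{equation}\label{eq:goal}
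L=\hat LG,\qquad\|G\|_2^2\le1+\zeta,\qquad\|\hat L_i\|_2^2\le(1+\zeta)\|L_i\|_2^2\quad\text{for all }i.
\end{equation}
Both error bounds then hold with $\hat R=GR$. Property \eqref{eq:goal} is preserved when a row of $L$ and the same row of $\hat L$ are multiplied by a common scalar. So we may assume that all rows of $L$ are unit vectors. Padding with zero columns adds one monotone segment, and lets us assume $m=2^J\le2n^2$.

Put $\sigma=\zeta/(5\sqrt n)$ and choose $t$ by \eqref{eq:t}. By Lemma~\ref{lem:cells}, every row has at most $k$ cells, where
\[
k=O_p\Big(\frac{(\log n/\sigma)^{2/3}}{t}+\log^2n\Big)=O_p\Big(\Big(\frac{n}{\zeta^2\log n}\Big)^{1/3}\Big).
\]
Write $L=\bar L+S\Phi+P$ by Lemma~\ref{lem:decomp}. By (iv), $\E P_i^TP_i\preceq2\sigma^2I$. Fact~\ref{fact:chernoff} and (iii) give, for large $n$,
\[
\E\|P\|_2^2\le\sigma^2\big(3.44\,n+49kt^3\log m\big)\le5n\sigma^2\le\zeta^2/4.
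\]
Fix an outcome with $\|P\|_2^2\le\zeta^2/4$. By (i), $k\|\Phi\|_2^2=\tilde O(n^{1/3+1/100-1})$, which is at most $\zeta^2/20$ for large $n$. Set
\[
\hat L=\begin{pmatrix}\bar L& aS& bI_n\end{pmatrix},\qquad G=\begin{pmatrix}I_m\\ \Phi/a\\ P/b\end{pmatrix},\qquad a^2=\frac{\zeta}{10k},\qquad b^2=\frac\zeta2.
\]
Then $\hat LG=L$. Averaging does not increase the norm, so $\|\hat L_i\|_2^2\le1+5ka^2+b^2=1+\zeta$. Moreover,
\[
\|G\|_2^2\le1+\|\Phi\|_2^2/a^2+\|P\|_2^2/b^2\le1+\zeta.
\]
Finally, $\hat L$ has at most $k+(6k+1)+3\le11k$ bins per row.
\end{proof}

\subsection{A Lower Bound for Linear Circuits}

We first relate cost to bins and to space. In the model of \cite{AP}, a lower triangular $\hat L\in\R^{n\times n}$ has space complexity at most $k$ if $\hat Lz$ can be computed with a state in $\R^k$. At step $i$, a linear map depending on $i$ takes the state and $z_i$ to the new state and $(\hat Lz)_i$.

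\begin{lemma}\label{lem:cost}
Let $k\ge1$. If $\hat L$ has $k$ bins per row, or has space complexity at most $k$, then $\cost(\hat L)\le2k$.
\end{lemma}

All three lower bounds come from the next lemma. It says that for $K$ random columns, a circuit with much fewer than $K/\log n$ gates per output gains only a constant factor over independent noise.

\begin{lemma}[Hard columns]\label{lem:hard}
There is an absolute constant $c_0>0$ such that, for all large $n$ and all integers $K$ with $\log^2n\le K\le n$, some $U\in[0,1]^{n\times K}$ with $U_i=0$ for $i\le n/2$ has the following property. Let $A$ have $n$ rows and let $\alpha>0$. Suppose that, on the rows $i>n/2$, each column of $\alpha U$ agrees with a column of $A$ or with a difference of two columns of $A$. Then every factorization $A=\hat L\hat R$ satisfies
\[
\cost(\hat L)>\frac{c_0K}{\log n}\qquad\text{or}\qquad\MeanSE(\hat L,\hat R)\ge\frac{\alpha\sqrt n}{64}.
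\]
\end{lemma}

It remains to hide $U$ in monotone rows. Using $\Theta(\log n)$ scales gives the correct power of the logarithm.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let
\[
\beta=\Big\lfloor\frac{\log_2n}{4}\Big\rfloor,\qquad K_1=\Big\lfloor\frac1{41}\Big(\frac{n}{\lambda^2\beta}\Big)^{1/3}\Big\rfloor,\qquad K=\beta K_1.
\]
Take $U$ from Lemma~\ref{lem:hard}, with columns indexed by $(b,\kappa)\in[\beta]\times[K_1]$. For each pair $(b,\kappa)$, in lexicographic order, $L$ has two consecutive runs of $4^b$ columns. In row $i$ their values are
\[
2^{-b}\Big(2-\frac{2\kappa-1}{2K_1}+\frac{U_{i,(b,\kappa)}}{2K_1}\Big)\qquad\text{and}\qquad2^{-b}\Big(2-\frac{2\kappa-1}{2K_1}-\frac{U_{i,(b,\kappa)}}{2K_1}\Big).
\]
Both values lie between $2^{-b}(2-\kappa/K_1)$ and $2^{-b}(2-(\kappa-1)/K_1)$. Hence the rows are nonincreasing, with entries in $[0,1]$. There are at most $3K_1\sqrt n\le n$ columns, and
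\[
\|L_i\|_2^2\le\sum_{b=1}^\beta2K_1\cdot4^b\cdot4^{1-b}=8\beta K_1.
\]
Let column $(b,\kappa)$ of $R$ be the unit vector equal to $2^{-b}/\sqrt2$ on the first run and to $-2^{-b}/\sqrt2$ on the second. Then $LR=\alpha U$ with $\alpha=1/(\sqrt2K_1)$. Since $41^3>256^2$,
\[
\frac{\alpha\sqrt n/64}{\MaxSE(L,R)}\ge\frac1{256}\sqrt{\frac{n}{\beta K_1^3}}>\lambda.
\]
Lemma~\ref{lem:hard} now gives $\cost(\hat L)>c_0\beta K_1/\log n=\Omega\big((n/(\lambda^2\log n))^{1/3}\big)$.
\end{proof}

\begin{remark}
The pair $(L,R)$ can be made optimal for its own workload up to a factor $1+o(1)$. Let $v=L_1$ be the row with $U_1=0$, and append the column $v^T/\|v\|_2$ to $R$. This does not affect the proof. Each $L_i-v$ is orthogonal to $v$ and has norm at most $\|v\|_2/(2K_1)$, so $\MaxSE(L,R)=(1+o(1))\|v\|_2$. All entries of the new workload column equal $\|v\|_2$, so every factorization has $\MeanSE\ge\|v\|_2$.
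\end{remark}

The last two subsections together establish the main theorem:

\maintheorem*

\subsection{Perturbing the Group Algebra Factorization}

We now hide $U$ in smooth bumps added to $M$. For positive integers $K,w$ with $4Kw\le n$, for $\kappa\in[K]$ and for $j\in\Z$, let
\[
\phi_\kappa(j)=\begin{cases}\sin^2\big(\pi(j-1)/(2w)\big)&\text{if }2(\kappa-1)w\le j-1\le2\kappa w,\\0&\text{otherwise.}\end{cases}
\]
We also view $\phi_\kappa$ as a row vector indexed by $j\in[n]$. The next lemma compares the slope that the bumps add to a row of $L_\star$ with the slope that is already there.

\begin{lemma}[Smooth perturbations]\label{lem:smooth}
Consecutive entries in a row of $L_\star$ differ by at least $n^{-3/2}/11$. For every $u\in[0,1]^K$, the vector $y=\big(\sum_\kappa u_\kappa\phi_\kappa\big)M^{-1}L_\star$ satisfies
\[
|y_c|\le50\,w^{-1/2}\qquad\text{and}\qquad|y_c-y_{c+1}|\le50\,w^{-3/2}\qquad\text{for all }c.
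\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let
\[
K=\Big\lfloor c_1\Big(\frac{n}{\lambda^2\log^2n}\Big)^{1/3}\Big\rfloor,\qquad w=\Big\lfloor\frac n{4K}\Big\rfloor,\qquad\alpha=\frac1{600}\Big(\frac wn\Big)^{3/2}=\Theta(K^{-3/2}).
\]
Choose the absolute constant $c_1>0$ so small that $\alpha\sqrt n/64>\lambda\log n$. Then $\alpha=\Theta(\lambda\log n/\sqrt n)$. Take $U$ from Lemma~\ref{lem:hard}, let $E$ have rows $E_i=\alpha\sum_\kappa U_{i,\kappa}\phi_\kappa$, and put
\[
W=I+EM^{-1},\qquad A=WM=M+E.
\]
The bumps have disjoint supports, so $|E_{i,j}|\le\alpha$. The entries $(EM^{-1})_{i,j}=E_{i,j}-E_{i,j+1}$ vanish unless $j\le n/2<i$, and they are at most $2\alpha/w$ in absolute value. Thus $W$ is lower triangular and
\[
\|W-I\|_2\le\|W-I\|_F\le2\alpha n/w=O(K^{-1/2}).
\]
Each square block of $L$ is $W$ times a block of $L_\star$, which proves the claim on singular values.

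By Lemma~\ref{lem:smooth}, the entries of $L-L_\star=EM^{-1}L_\star$ are at most $50\alpha w^{-1/2}\le1/(K\sqrt n)$ in absolute value. So the row norms change by at most $\sqrt2/K$, and $\MaxSE(L,R_\star)=\Lambda_n+o(1)$. The difference of two consecutive entries changes by at most $50\alpha w^{-3/2}=n^{-3/2}/12$, and therefore keeps its sign. This proves (a) and (b).

For $i>n/2$ we have $A_{i,1+(2\kappa-1)w}-A_{i,1}=\alpha U_{i,\kappa}$. By Lemma~\ref{lem:hard}, a factorization with $\MeanSE\le\lambda\log n$ has cost more than $c_0K/\log n$, which is (c).
\end{proof}

\subsection{Time-Varying Weights}

For the upper bound we apply Lemma~\ref{lem:decomp} to the workload itself. We first remove its large jumps, and then resample its columns so that the total variation is spread evenly among them.

\begin{proof}[Proof of Theorem~\ref{thm:workload}(a)]
Assume $\var(A)=1$. We write $A$ as a sum of four matrices and factorize each. If $A=\sum_qL^{(q)}R^{(q)}$, we can rescale each nonzero term so that $\|L^{(q)}\|_{2\to\infty}=\|R^{(q)}\|_{1\to2}$ and then concatenate the factors. The resulting $\MaxSE$ and number of bins are at most the sums over the terms.

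\smallskip\noindent\textbf{Large jumps.}
Let $r=\lceil n^{1/10}\rceil$ and $A'_{i,n+1}=0$. For $j=n,\dots,1$, set $A'_{i,j}=A_{i,j}$ if $|A_{i,j}-A'_{i,j+1}|>1/r$, and set $A'_{i,j}=A'_{i,j+1}$ otherwise. Each row of $A'M^{-1}$ has $\ell_1$ norm at most $1$ and fewer than $r$ nonzero entries. Apply Theorem~\ref{thm:main}(a) with $\zeta/2$ to $(L_\star,R_\star)$, and multiply the left factor by $A'M^{-1}$. This factorizes $A'$ with error at most $(1+\zeta/2)\Lambda_n$ and with $\tilde O(n^{13/30})$ bins per row.

\smallskip\noindent\textbf{Resampling.}
The matrix $A''=A-A'$ has entries in $[-1/r,1/r]$, and $\var(A'')\le2$. The polygonal path in $\R^n$ through its columns has $\ell_1$ length at most $2n$. Choose $m=2^J\in[n^{19/20},2n^{19/20})$. Let the columns of $X\in\R^{n\times m}$ be points of this path, in order, equally spaced in $\ell_1$ arc length and including both ends. Then, for every row $i$ and every interval $I$,
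\begin{equation}\label{eq:X}
\|X_i\|_\infty\le\frac1r,\qquad V(X_i,[m])\le2,\qquad\sum_{i'=1}^nV(X_{i'},I)\le\frac{2n|I|}{m}.
\end{equation}
Write $A''=X\Pi+Z$, where each column of $\Pi$ is a standard basis vector that selects an $\ell_1$-nearest column of $X$. Each column of $Z$ has $\ell_1$ norm at most $2n/(m-1)$ and $\ell_\infty$ norm at most $2/r$. Hence $\|Z\|_{1\to2}^2=O(n^{-1/20})$.

Put $K=16\sqrt n/(\zeta\Lambda_n)$ and $\sigma=\sqrt m\,K^{-3/2}$, and choose $t$ by \eqref{eq:t}. Then $\tau^2=\tilde O(n^{-11/20})$. By Lemma~\ref{lem:cells}, every row of $X$ has at most
\[
k=1+\lceil10K/t\rceil=O\big(\sqrt n/(\zeta\log^2n)\big)
\]
cells. Lemma~\ref{lem:decomp} gives
\[
A=A'+\bar X\Pi+S\Phi\Pi+(P\Pi+Z).
\]

\smallskip\noindent\textbf{Cell averages.}
Let the rows of $\mathcal H$ be the all-ones vector and the vectors $\sqrt{|I|}\,h_I$, so that $\|\mathcal H\|_{1\to2}^2=J+1$. Then $\bar X=Y\mathcal H$, where $Y_i$ contains the mean of $X_i$, the numbers $\langle X_i,h_I\rangle/\sqrt{|I|}$ for rough $I$, and zeros elsewhere. So $Y_i$ has at most $k$ nonzero entries. By \eqref{eq:haar} and \eqref{eq:X}, $|Y_{i,I}|\le\min\{1/r,V(X_i,I)/2\}$. The intervals of one length thus contribute at most $1/r$ to $\|Y_i\|_2^2$, and
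\[
\MaxSE(Y,\mathcal H\Pi)\le(J+1)/\sqrt r=o(1).
\]

\smallskip\noindent\textbf{Dictionary.}
The matrix $S$ has $O(k)$ bins per row. By (i) and (ii),
\[
\MaxSE(S,\Phi\Pi)^2\le5k\|\Phi\|_2^2=\tilde O(n^{1/2+1/100-11/20})=o(1).
\]

\smallskip\noindent\textbf{Rounding error.}
For $|I|=\ell$, \eqref{eq:haar} and \eqref{eq:X} give $\sum_i|\langle X_i,h_I\rangle|\le n\ell^{3/2}/m$. Apply (iv) with $y$ the $j$-th standard basis vector, and then \eqref{eq:sum}:
\[
\sum_{i=1}^n\E P_{i,j}^2\le\sum_{\ell=2,4,\dots}\min\Big\{\frac{2n\sigma^2}{\ell},\ \frac{n\sigma\sqrt\ell}{m}\Big\}\le\frac{8n\sigma^{4/3}}{m^{2/3}}=\frac{8n}{K^2}.
\]
Fact~\ref{fact:chernoff}, applied to the diagonal matrices with entries $P_{i,1}^2,\dots,P_{i,m}^2$, yields
\[
\E\|P\|_{1\to2}^2\le14n/K^2+49\tau^2\log m.
\]
For some outcome, therefore, $\MaxSE(I_n,P\Pi+Z)\le4\sqrt n/K+o(1)=\zeta\Lambda_n/4+o(1)$.

The four errors sum to at most $(1+3\zeta/4)\Lambda_n+o(1)\le(1+\zeta)\Lambda_n$. The total number of bins per row is $O(k)$.
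\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:workload}(b)]
Let $K=\lfloor\sqrt n/(65\lambda\log n)\rfloor$ and take $U$ from Lemma~\ref{lem:hard}. Start from $M$, and in each row $i>n/2$ replace the first $2K$ entries by
\[
A_{i,2\kappa-1}=\frac{\kappa-1}{K},\qquad A_{i,2\kappa}=\frac{\kappa-1+U_{i,\kappa}}{K},\qquad\kappa\in[K].
\]
The result is a time-varying decay, and Lemma~\ref{lem:hard} applies with $\alpha=1/K$. Since $\alpha\sqrt n/64>\lambda\log n$, the cost exceeds $c_0K/\log n$.
\end{proof}

\section{Conclusion and Open Questions}

When the rows of the left factor are only known to be piecewise monotone, $\Theta((n/\log n)^{1/3})$ bins are necessary and sufficient to keep the error within a fixed factor larger than one. For time-varying decays and error $O(\log n)$, the answer is $\Theta(\sqrt n/\log^2n)$. In the worst case over either class, no linear circuit improves on binning by more than a constant factor. An analysis of the group algebra factorization that goes below the exponent $1/3$ must use more than the properties preserved in Theorem~\ref{thm:near}, for example that its rows are shifts of one another.

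Three questions remain. The hard workloads come from a counting argument, and we know no explicit one. Our lower bounds do not grow as $\zeta\to0$, so the optimal dependence on $\zeta$ is open. Finally, the lower bounds apply to streaming space while the upper bounds do not, and the space complexity of the two classes may be larger.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cells}}
\begin{proof}
Let $B\subseteq[m]$ be any interval. The dyadic intervals of length $\ell$ inside $B$ are disjoint, and each rough one carries variation more than $\tau/\sqrt\ell$. By \eqref{eq:sum}, the number of rough intervals inside $B$ is at most
\begin{equation}\label{eq:rough}
\sum_\ell\min\Big\{\frac{|B|}{\ell},\ \frac{\sqrt\ell\,V(x,B)}{\tau}\Big\}\le6\Big(\frac{\sqrt{|B|}\,V(x,B)}{\tau}\Big)^{2/3}.
\end{equation}
Taking $B=[m]$ proves the first claim.

For the second claim, cut $x$ into at most $2p$ segments on which it is monotone and does not change sign. Cut each segment into blocks of lengths $1,2,4,\dots$, starting at the end where $|x|$ is largest. The last block may be shorter. There are at most $2p(J+1)$ blocks in total.

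Let $y_B$ be the maximum of $|x|$ on the block $B$, so that $V(x,B)\le y_B$. If $B$ follows $B'$ in its segment, then $|B|y_B^2\le2\sum_{j\in B'}x_j^2$. If $B$ is the first block, then $|B|y_B^2=\sum_{j\in B}x_j^2$. Hence $\sum_B|B|y_B^2\le3$. By \eqref{eq:rough} and H\"older's inequality, the number of rough intervals that lie inside a block is at most
\[
6\tau^{-2/3}\sum_B\big(|B|y_B^2\big)^{1/3}\le6\tau^{-2/3}\cdot3^{1/3}\big(2p(J+1)\big)^{2/3}.
\]
Every other rough interval contains two adjacent coordinates from different blocks. Each such pair lies in at most $J$ dyadic intervals, so there are at most $2pJ(J+1)$ further rough intervals.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decomp}}

We round by stratified sampling, as in \cite{Kitagawa}.

\begin{fact}\label{fact:round}
For every real vector $v$ there is a random integer vector $q$ with $\E q=v$ and $\|q\|_1\le\lceil\|v\|_1\rceil$ such that $\E\langle q-v,y\rangle^2\le\sum_j\min\{2,|v_j|\}\,y_j^2$ for all $y$.
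\end{fact}

\begin{proof}
Partition $[0,\|v\|_1)$ into consecutive half-open intervals $B_j$ of lengths $|v_j|$. For each integer $0\le a<\lceil\|v\|_1\rceil$, draw an independent uniform point from $[a,a+1)$. Let $q_j$ be the number of points in $B_j$, multiplied by the sign of $v_j$. The first two claims are immediate.

The inner product $\langle q,y\rangle$ is a sum of independent terms, one for each point. If $[a,a+1)$ lies inside some $B_j$, its term is constant. Otherwise its variance is at most $\sum_j|B_j\cap[a,a+1)|\,y_j^2$. Each $B_j$ meets at most two unit intervals that it does not contain, so the total coefficient of $y_j^2$ is at most $\min\{2,|v_j|\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $D=3\log_2t$ and $T_d=t^{3/2}2^{-d/2}$. Then $T_d\ge1$ for $d\le D$, and $T_D=1$. Say that a dyadic interval $I'\subseteq I$ with $|I'|\ge2$ has \emph{depth} $d$ in $I$ if $|I'|=2^{-d}|I|$.

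\smallskip\noindent\textbf{The dictionary.}
A \emph{word} for a dyadic interval $I$ with $|I|\ge2$ is a vector $\sigma\sum_{I'}q_{I'}h_{I'}$. Here the sum runs over the intervals of depth less than $D$ in $I$, the $q_{I'}$ are integers, and the coefficients of depth $d$ have $\ell_1$ norm at most $T_d$. The rows of $\Phi$ are the words, listed separately for each $I$, together with all vectors $\pm\sigma h_I$.

At most $\binom{2a+\lfloor T\rfloor}{2a}$ vectors in $\Z^a$ have $\ell_1$ norm at most $T$, as one sees by separating positive and negative parts. At depth $d$, put $\rho=2^d/t$, so that $a\le t\rho$ and $T_d=t\rho^{-1/2}$. We bound the binomial coefficient by $\binom{u+v}{u}\le(e+ev/u)^u$, applied in both orders. The logarithm of the number of choices at depth $d$ is then at most
\[
t\cdot\min\Big\{2\rho\log\big(e+e\rho^{-3/2}\big),\ \rho^{-1/2}\log\big(e+2e\rho^{3/2}\big)\Big\}.
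\]
The sum of this minimum over $\rho\in\{2^j:j\in\Z\}$ converges; call it $C_1$. Each $I$ thus has at most $e^{C_1t}$ words.

A word for $I$ is supported on $I$ and has norm at most $\sigma\sum_dT_d\le4\tau$. Every coordinate lies in $J$ dyadic intervals of length at least two. By the Cauchy--Schwarz inequality,
\[
\|\Phi y\|_2^2\le16\tau^2e^{C_1t}\sum_I\sum_{j\in I}y_j^2+2\sigma^2\|y\|_2^2\le18Je^{C_1t}\tau^2\|y\|_2^2,
\]
which is (i).

\smallskip\noindent\textbf{The rounding.}
Fix a row $x$ and one of its cells $I$. On $I$ we have
\[
x-\bar x=\sigma\sum_{I'\subseteq I}v_{I'}h_{I'},\qquad v_{I'}=\langle x,h_{I'}\rangle/\sigma.
\]
If $|I|=1$ there is nothing to round. Otherwise, since $I$ is not rough, \eqref{eq:haar} shows that the coefficients of depth $d$ have $\ell_1$ norm at most
\[
\frac{2^{-d/2}\sqrt{|I|}\,V(x,I)}{2\sigma}\le\frac{T_d}{2}.
\]
For each $d<D$, round the coefficients of depth $d$ by Fact~\ref{fact:round}. As $\lceil T_d/2\rceil\le T_d$, the results together form one word for $I$. Round all the coefficients of depth at least $D$ by one more application of Fact~\ref{fact:round}. Their $\ell_1$ norm is at most $\frac12\sum_{d\ge D}T_d<2$, so the result is a sum of at most two vectors $\pm\sigma h_{I'}$ with $I'\subseteq I$. All these roundings are independent, across depths, cells and rows.

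Let $S_i$ record how often each row of $\Phi$ is used for $X_i$, and let $P=X-\bar X-S\Phi$. Different cells of a row use different rows of $\Phi$. Each cell contributes at most three nonzero entries to $S_i$, and at most $1+2^2$ to its squared norm. This is (ii).

On each cell, $x-\bar x$ has norm at most $\sqrt{|I|}\,V(x,I)\le\tau$. The restriction of $P_i$ to the cell therefore has norm at most $\tau+4\tau+2\sigma\le7\tau$, which gives (iii). Finally, the errors of the separate roundings are independent and have mean zero. Their variances add, and Fact~\ref{fact:round} gives (iv).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost}}
\begin{proof}
Suppose that $\hat L$ has $k$ bins per row. The cuts of all rows together divide the columns into at most $nk$ segments of identical columns, with lengths $\ell_1,\ell_2,\dots$. Replacing the $a$-th segment by one of its columns multiplied by $\sqrt{\ell_a}$ gives a matrix $F$ with $FF^T=\hat L\hat L^T$. The prefix sums of the sequence $\sqrt{\ell_a}\,z_a$ take at most $nk$ gates. Each entry of $Fz$ is a linear combination of at most $k$ of these sums, so at most $nk$ further gates are needed.

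Now suppose that $\hat L$ has space complexity at most $k$. Let $\mathcal S_i$ be the span of the coordinates of the state after step $i$, viewed as linear forms in $z$, with $\mathcal S_0=\{0\}$. Both $\mathcal S_i$ and the $i$-th output lie in $\mathcal S_{i-1}+\R z_i$. Starting with $\mathcal T_0=\{0\}$, choose subspaces with
\[
\mathcal S_i\subseteq\mathcal T_i\subseteq\mathcal T_{i-1}+\R z_i,\qquad\dim\mathcal T_i=\min\{i,k\}.
\]
The circuit maintains a basis of $\mathcal T_i$. At step $i$, the previous basis and $z_i$ form a basis $(b_j)$ of $\mathcal T_{i-1}+\R z_i$ with at most $k+1$ elements. The output therefore takes at most $k$ gates. The space $\mathcal T_i$ is either this whole space or a hyperplane in it. A hyperplane has a basis of the form $(b_j-c_jb_{j_0})_{j\ne j_0}$, which takes at most $k$ more gates.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
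Let $N=\lceil n/2\rceil$ be the number of rows with $i>n/2$, and let $s=\lfloor c_0nK/\log n\rfloor$. For large $n$ we have $n\le s\le n^2$. Let $\mathcal C$ be the set of matrices $\Sigma=FF^T$ with $\tr\Sigma=N$, where $F$ is computed by a circuit with $N$ outputs and at most $s$ gates.

\smallskip\noindent\textbf{There are few covariances.}
We may assume that a circuit has exactly $s$ gates and reads only $z_1,\dots,z_{2s}$. There are at most $(3s)^{2s}s^N$ ways to wire it and to choose its outputs. For a fixed wiring, the entries of $FF^T$ are polynomials of degree at most $2s$ in the $2s$ constants of the gates. Consider the $Q=N^2(2N^2+1)\ge2s$ polynomials
\[
(FF^T)_{i,j}-a/N,\qquad i,j\in[N],\quad a\in\Z,\quad|a|\le N^2.
\]
By Fact~\ref{fact:warren} they have at most $(8eQ)^{2s}$ sign patterns. Over all wirings, there are at most $e^{Cs\log n}$ patterns, for an absolute constant $C$.

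Choose one representative $\Sigma_0\in\mathcal C$ for each pattern that occurs in $\mathcal C$. All matrices in $\mathcal C$ have entries in $[-N,N]$. If $\Sigma\in\mathcal C$ has the same pattern as $\Sigma_0$, their entries differ by at most $1/N$, and so $\Sigma\preceq\Sigma_0+I$. We obtain a family of at most $e^{Cs\log n}$ positive definite matrices $H=\Sigma_0+I$ of trace $2N$, such that every $\Sigma\in\mathcal C$ satisfies $\Sigma\preceq H$ for some member $H$.

\smallskip\noindent\textbf{None of them fits all the columns.}
For $H$ in this family, let
\[
\mathcal E_H=\big\{u\in\R^N:\|H^{-1/2}u\|_2\le\sqrt N/16\big\}.
\]
The unit ball has volume at most $(2\pi e/N)^{N/2}$, and $\det H\le2^N$ by the AM--GM inequality. Hence
\[
\operatorname{vol}(\mathcal E_H)\le\Big(\frac{2\pi e}{N}\cdot\frac{N}{256}\cdot2\Big)^{N/2}=\Big(\frac{\pi e}{64}\Big)^{N/2}\le e^{-N}.
\]
Draw $u_1,\dots,u_K$ independently and uniformly from $[0,1]^N$. The probability that some $\mathcal E_H$ contains all of them is at most
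\[
e^{Cs\log n-NK}\le e^{(Cc_0-1/2)nK},
\]
which is less than $1$ for $c_0=1/(3C)$. Fix $u_1,\dots,u_K$, not all zero, such that no $\mathcal E_H$ contains all of them. Place them in the last $N$ rows of $U$.

\smallskip\noindent\textbf{Main proof.}
Let $A=\hat L\hat R$ with $\cost(\hat L)\le c_0K/\log n$, and let $F$ consist of the last $N$ rows of $\hat L$. Since $U\ne0$, we have $F\ne0$. Multiplying $\hat L$ by a positive scalar does not change its cost, because the scalar can be absorbed into the constants that multiply the inputs. Dividing $\hat R$ by the same scalar, we may assume $\|F\|_F^2=N$. Then $FF^T\in\mathcal C$, so $FF^T\preceq H$ for some $H$ in the family. Equivalently, $\|H^{-1/2}F\|_2\le1$.

By hypothesis, $u_\kappa=Fy_\kappa$ with $\|y_\kappa\|_2\le2\|\hat R\|_{1\to2}/\alpha$. For an index $\kappa$ with $u_\kappa\notin\mathcal E_H$,
\[
\frac{\sqrt N}{16}<\|H^{-1/2}Fy_\kappa\|_2\le\frac{2\|\hat R\|_{1\to2}}{\alpha}.
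\]
Therefore
\[
\MeanSE(\hat L,\hat R)\ge\sqrt{\frac Nn}\cdot\frac{\alpha\sqrt N}{32}\ge\frac{\alpha\sqrt n}{64}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}
\begin{proof}
We use the standard facts
\[
f_j=\int_0^1x^j\,d\nu(x),\qquad f_j-f_{j+1}=\frac{f_j}{2(j+1)},\qquad\frac1{\sqrt{\pi(j+1)}}\le f_j\le\frac1{\sqrt{j+1}},
\]
where $d\nu=dx/(\pi\sqrt{x(1-x)})$. By \eqref{eq:g} and dominated convergence,
\[
g_j=\frac1{\sqrt2}\int_0^1\frac{x^j}{1+x^n}\,d\nu(x)\qquad(0\le j<n).
\]
Thus $0<g_j\le(j+1)^{-1/2}$ in this range. For $0\le j<n-1$,
\[
g_j-g_{j+1}\ge\frac{f_j-f_{j+1}}{2\sqrt2}\ge\frac{n^{-3/2}}{4\sqrt{2\pi}}\ge\frac{n^{-3/2}}{11}.
\]
Also $g_{n-1}-g_n=g_{n-1}+g_0\ge1/(2\sqrt2)$. Since $g_{j+n}=-g_j$, the first claim follows.

For the second claim, write $\Delta\phi(j)=\phi(j)-\phi(j+1)$. As a function of a real variable, $\phi_\kappa$ has a derivative that is bounded by $\pi/(2w)$ and is Lipschitz with constant $\pi^2/(2w^2)$. So for $r\in\{1,2\}$, the sequence $\Delta^r\phi_\kappa$ is bounded by $5w^{-r}$ in absolute value. It sums to zero and is supported on $B_\kappa=[2(\kappa-1)w,2\kappa w]$.

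We have $\phi_\kappa M^{-1}=\Delta\phi_\kappa$, and this sequence is supported on $[n]$. The constant term in \eqref{eq:g} cancels, and we get
\[
y_c=\sum_\kappa u_\kappa\sum_{j\in\Z}\Delta\phi_\kappa(j)\,g_{j-c},\qquad y_c-y_{c+1}=\sum_\kappa u_\kappa\sum_{j\in\Z}\Delta^2\phi_\kappa(j)\,g_{j-c}.
\]
It suffices to show, for $r\in\{1,2\}$, that
\begin{equation}\label{eq:bump}
\sum_{\kappa=1}^K\Big|\sum_{j\in B_\kappa}\Delta^r\phi_\kappa(j)\,g_{j-c}\Big|\le50\,w^{1/2-r}.
\end{equation}

Split $g=g'+g''$, where $g'_j=g_j$ if $(j\bmod n)<w$, and $g'_j=0$ otherwise. In \eqref{eq:bump} the index $j-c$ ranges over fewer than $n$ consecutive integers. On such a range, $g'$ has $\ell_1$ norm at most $\sum_{j=0}^{w-1}(j+1)^{-1/2}\le2\sqrt w$, and $g''$ has total variation at most $2g_w\le2/\sqrt w$.

Each integer lies in at most two of the intervals $B_\kappa$. So $g'$ contributes at most
\[
5w^{-r}\cdot2\cdot2\sqrt w=20\,w^{1/2-r}.
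\]
Since $\Delta^r\phi_\kappa$ sums to zero, we may subtract from $g''_{j-c}$ its value at the left end of $B_\kappa$. What remains is bounded by the variation of $j\mapsto g''_{j-c}$ on $B_\kappa$, and these variations sum to at most $2/\sqrt w$. So $g''$ contributes at most
\[
5w^{-r}(2w+1)\cdot\frac{2}{\sqrt w}\le30\,w^{1/2-r}.
\]
Adding the two contributions proves \eqref{eq:bump}.
\end{proof}

\end{document}
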